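# The far end of the efficient frontier in continuous-time Markowitz problems with nonlinear wealth equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extent of the mean-variance efficient frontier under bankruptcy prohibition is determined when the drift of wealth is a deterministic, concave, Lipschitz function of the risk exposure alone, zero at the origin and positive somewhere. Two explicit integral tests separate three cases. In the first, every target mean is feasible and the frontier obeys an exact asymptotic formula. In the second, the feasible means have a finite supremum which is not attained, and the efficient terminal wealth tends to zero in probability as the supremum is approached. In the third, the frontier is a compact arc. The first test is extended to random, wealth-dependent drifts whose Sharpe ratios satisfy deterministic bounds.

## 1 Introduction

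Continuous-time mean-variance selection with bankruptcy prohibition was solved for linear wealth equations by Bielecki, Jin, Pliska and Zhou [1]. When the risk premium is deterministic and nonzero, any positive initial wealth can finance any target mean. Ji [8] treated wealth equations with a concave drift, such as arise for a large investor [2], and characterized the optimal terminal wealth under a Slater condition. Appendix A of [8] reduces that condition to another optimization problem, which is not solved there.

Ji and Peng [10] obtained a necessary condition for optimality without concavity. Efficient portfolios have since been found under cone constraints [13] and, without bankruptcy prohibition, for piecewise linear drifts [6, 9, 11]. In these solved models the drift is positively homogeneous, so scaling up wealth and portfolio leaves the Sharpe ratio unchanged. For a large investor the Sharpe ratio may fall as the position grows. How far does the frontier then reach, and does it have a last point? To our knowledge these questions have not been studied for nonlinear wealth equations. The closest result we know is that of Guasoni and Mayerhofer [7], in which proportional transaction costs bound the long-run return obtainable by leverage.

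We answer both questions for the wealth equation $dX=g(Z)dt+Z\cdot dW$, where $g$ is deterministic, concave and Lipschitz, and $g(0)=0<\sup g$. No smoothness is needed. Let $\theta(v)$ be the best Sharpe ratio at which the profit rate $v$ can be earned. Every mean is feasible if and only if $\int^\infty\theta(v)^2dv/v=\infty$, and in that case we find the asymptotics of the frontier, including the constant. Otherwise a second test decides whether the supremum of the means is attained. It is never attained if $g$ is unbounded. For a single stock with $g(z)=1-\exp(-(\log z)^q)$ at large $z$, where $q\ge1$, it is attained exactly when $q>2$.

Three known ideas enter the proofs. Our upper bound uses a test function, as Fan, Hu and Tang [5] do for backward stochastic differential equations (BSDEs) with integrable data; their sufficient conditions display the same logarithmic borderline as our first test. Our lower bound takes wealth as numéraire, a standard way of deciding whether a positive local martingale is a martingale, and the first integral has the form of the Delbaen–Shirakawa criterion [3]. The second test comes from a nonlinear-wealth version of Black's equation for risk tolerance. Comparison results for that equation in linear markets are due to Xia [15] and Källblad and Zariphopoulou [12].

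Section 2 sets up the model and the two integrals. Section 3 proves the first test and the asymptotic formula, and Section 4 proves the second test. Section 5 comments on the results. Appendix A treats random coefficients, and Appendix B proves the estimates used in Section 4.

## 2 Problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with its augmented filtration. We repeatedly use the following consequence of the Itô–Tanaka formula: $d\Phi(Y)\le\Phi'(Y)dY$ if $\Phi$ is concave and $C^1$ and $Y$ is a continuous semimartingale.

### 2.1 The wealth process

As in [8], a portfolio is described by its exposure $Z$, the transposed volatility matrix applied to the amounts invested. The wealth equation of [8] is $-dX=f(X,Z,t)dt-Z\cdot dW$. Except in Appendix A, we take zero interest and $f(x,z,t)=-g(z)$, so that
$$dX_t=g(Z_t)\,dt+Z_t\cdot dW_t.\tag{2.1}$$
The standing assumptions are:

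(H1) $g:\mathbb R^d\to\mathbb R$ is deterministic, concave, and Lipschitz with constant $L$;

(H2) $g(0)=0$ and $\bar g:=\sup g\in(0,\infty]$.

For $0\le v<\bar g$, let $\zeta(v)$ be the point of least norm in the convex set $\{g\ge v\}$, and put $\sigma(v)=|\zeta(v)|$. Then $g(\zeta(v))=v$, the function $\sigma$ is convex, $\sigma(0)=0$ and $\sigma(v)\ge v/L$. The projection inequality
$$|\zeta(v_2)-\zeta(v_1)|^2\le\sigma(v_2)^2-\sigma(v_1)^2,\qquad v_1\le v_2,$$
shows that $\zeta$ is locally $\frac12$-Hölder continuous.

The Sharpe ratio $\theta(v)=v/\sigma(v)$ is continuous, nonincreasing and at most $L$ on $(0,\bar g)$. If $\bar g<\infty$, extend it to a continuous nonincreasing function that vanishes on $[\bar g+1,\infty)$. Write $\theta_\infty=\lim_{v\to\infty}\theta(v)$. We have
$$g(z)\le v+\frac{\theta(v)^2}{4v}|z|^2,\qquad z\in\mathbb R^d,\ v>0.\tag{2.2}$$
Indeed, if $g(z)>v$, then $vz/g(z)\in\{g\ge v\}$ by concavity. Hence $g(z)\le\theta(v)|z|$, which implies (2.2).

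The first integral is
$$I(v)=\int_1^v\theta(r)^2\,\frac{dr}{r},\qquad 0<v\le\infty.\tag{2.3}$$
When $\bar g<\infty$, the second is
$$J=\int_1^\infty\Big(\frac{R'(s)}{R(s)}\Big)^2ds,\qquad\text{where}\quad R(s)=\int_0^s\sigma\big(\bar g(1-e^{-r})\big)^2dr.\tag{2.4}$$
When $\bar g=\infty$ we set $J=\infty$. Thus $J<\infty$ implies $I(\infty)<\infty$.

**Example 2.1** (Linear market). If $g(z)=\theta_0\cdot z$ with $\theta_0\ne0$, then $\theta\equiv|\theta_0|$ and $I(v)=|\theta_0|^2\log v$.

**Example 2.2** (Large investor). Suppose that a single stock has unit volatility and, as in [2], an excess return $l(z)$ depending on the amount $z$ held. Then $g(z)=zl(z)$. If $g$ satisfies (H1)–(H2) and increases to infinity, the substitution $v=g(z)$ shows that $I(\infty)<\infty$ if and only if $\int_1^\infty l(z)^2dz/z<\infty$.

### 2.2 Backward formulation and the frontier

Fix the initial wealth $y>0$.

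**Definition 2.3.** A solution $(X,Z)$ of (2.1), with $Z$ progressively measurable and $\int_0^T|Z_t|^2dt<\infty$ a.s., is *solvent* if $X_0\le y$ and $X\ge0$. It is *admissible* if in addition $E\int_0^T|Z_t|^2dt<\infty$.

For $\xi\in L^2(\mathcal F_T)$, let $X^\xi$ be the square-integrable solution of (2.1) with terminal value $\xi$. By BSDE theory [4], the map $\xi\mapsto X_0^\xi$ is continuous, convex and strictly increasing, and $\xi\ge0$ implies $X^\xi\ge0$. So the admissible terminal wealths form the closed convex set
$$\mathcal C=\{\xi\in L^2(\mathcal F_T):\ \xi\ge0,\ X_0^\xi\le y\},$$
and $0\le\tilde\xi\le\xi\in\mathcal C$ implies $\tilde\xi\in\mathcal C$. Put
$$m=\sup_{\xi\in\mathcal C}E\xi,\qquad V(c)=\inf\{\operatorname{Var}\xi:\ \xi\in\mathcal C,\ E\xi=c\}.$$

Call $c$ *feasible* if $V(c)<\infty$. For feasible $c$, Hilbert space projection gives a unique minimizer $\xi_c$. The *efficient frontier* is the graph of $V$ over the feasible $c\ge y$. Holding a fixed $z$ with $g(z)>0$ until ruin shows that $m>y$.

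**Remark.** The Slater condition of [8] asks for $\xi\in\mathcal C$ with $E\xi=c>0$ and $X_0^\xi<y$. It holds if and only if $c<m$. In one direction, scale down a claim of larger mean. In the other, add a small constant to $\xi$.

## 3 A sufficient and necessary condition for all means to be feasible

We first bound what a solvent strategy can achieve. For $\lambda\ge L^2$ define
$$U(x)=\int_0^x\exp\Big(-\frac{I(\lambda r)}{2\lambda}\Big)dr,\qquad \kappa=\lambda-\frac{\theta_\infty^2}{2}.$$
The integrand is $O(r^{-1/2})$ at zero, so $U$ is finite, increasing and concave.

**Lemma 3.1.** *Under (H1)–(H2), for $x>0$ and $z\in\mathbb R^d$,*
$$\Big(1-\frac{L^2}{2\lambda}\Big)U(x)\le xU'(x)\le\frac\kappa\lambda U(x),\qquad g(z)U'(x)+\tfrac12|z|^2U''(x)\le\kappa U(x).\tag{3.1}$$
*For every solvent strategy, $e^{-\kappa t}U(X_t)$ is a supermartingale.*

**Proof.** We have $U''/U'=-\theta(\lambda x)^2/(2\lambda x)$, so
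$$(xU')'=\Big(1-\frac{\theta(\lambda x)^2}{2\lambda}\Big)U'.$$
Integration from zero gives the first two inequalities. By (2.2) with $v=\lambda x$, the left side of the third is at most $\lambda xU'\le\kappa U$. Itô's formula now shows that $e^{-\kappa t}U(X_t+\varepsilon)$ is a nonnegative local supermartingale, hence a supermartingale. Let $\varepsilon\downarrow0$. ■

The next lemma shows that this bound is asymptotically exact. Put
$$M(N)=\sup\{E\xi:\xi\in\mathcal C,\ \xi\le N\},\qquad \Psi(N)=y\exp\Big(\sqrt{2TI(N)}-\tfrac12\theta_\infty^2T\Big).$$

**Lemma 3.2.** *Assume (H1)–(H2) and $I(\infty)=\infty$. Then $M(N)/\Psi(N)\to1$ as $N\to\infty$.*

**Proof.** (1) *Upper bound.* Let $\xi\in\mathcal C$ with $\xi\le N$. Then $\xi\le U(\xi)/U'(N)$, and Lemma 3.1 gives
$$E\xi\le\frac{e^{\kappa T}U(y)}{U'(N)}\le\frac{y}{1-L^2/(2\lambda)}\exp\Big(\kappa T+\frac{I(\lambda N)-I(\lambda y)}{2\lambda}\Big).$$
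Since $\theta$ is nonincreasing, $I(\lambda N)-I(\lambda y)\le I(N)-I(y)$ for $\lambda\ge1$ and $N\ge y$. Taking $\lambda=\sqrt{I(N)/(2T)}$ yields $\limsup M/\Psi\le1$.

(2) *A strategy.* Here $\bar g=\infty$. Fix $\varepsilon>0$ and $\delta\in(0,T)$, and put $t_1=T-\delta$. For large $N$, define $\mu>0$ by
$$\tfrac12\mu^2T+\mu(\theta_\infty^2T+\varepsilon)=I(N).\tag{3.2}$$
Then $\mu\to\infty$ and $\mu T=\sqrt{2TI(N)}-\theta_\infty^2T-\varepsilon+o(1)$.

Start from $y$ and hold $Z_t=\zeta(\mu_tX_t)$ until the time $\tau$ at which $X$ reaches $N$. Hold $Z=0$ afterwards. Let $p=Z/X$. Let $e=p/|p|$ before $\tau$, let $e$ be a fixed unit vector after $\tau$, and put
$$\beta_t=\int_0^te_s\cdot(dW_s-p_sds).$$
The rate of return is $\mu_t=\mu$ on $[0,t_1)$ and $\mu_t=\mu+\nu$ on $[t_1,T]$, where $\nu$ is $-\theta_\infty\beta_{t_1}/\delta$ truncated to $[-\mu/2,\mu/2]$.

On each of the two intervals the wealth equation is scalar, with Lipschitz drift and $\frac12$-Hölder diffusion coefficient. It therefore has a unique strong solution [16]. Since $|p|\le2\mu/\theta(2\mu N)$, the strategy is admissible and
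$$X_t=y\exp\Big(\int_0^{t\wedge\tau}\mu_sds\Big)\mathcal E_t\in(0,N],$$
where $\mathcal E$ is the stochastic exponential of $\int p\cdot dW$. Under $d\hat P=\mathcal E_T\,dP$, the process $\beta$ is a Brownian motion, and
$$M(N)\ge EX_T\ge ye^{\mu T}\hat E\big[e^{\delta\nu};\ \tau>T\big].\tag{3.3}$$

(3) *The probability of reaching $N$.* Write $\theta_t=\theta(\mu_tX_t)$. Before $\tau$ we have $|p_t|=\mu_t/\theta_t$ and
$$d\log X_t=(\mu_t+\tfrac12|p_t|^2)dt+|p_t|d\beta_t.$$
The function $\ell\mapsto I(e^\ell)$ is concave with derivative $\theta(e^\ell)^2$. The jump of $I(\mu_tX_t)$ at $t_1$ is at most $L^2$. Hence, for $t\le\tau\wedge T$,
$$I(\mu_tX_t)\le I(\mu y)+L^2+\int_0^t\big(\tfrac12\mu_s^2+\mu_s\theta_s^2\big)ds+\int_0^t\mu_s\theta_s\,d\beta_s.\tag{3.4}$$

The process $1/X$ is a $\hat P$-supermartingale, so $\hat P(\min X\le y\mu^{-1/2})\le\mu^{-1/2}$. Thus $\sup_t|\theta_t-\theta_\infty|\to0$ in $\hat P$-probability. Moreover, the laws of $\nu$ are tight and $I(\mu y)=O(\log\mu)$. Dividing (3.4) by $\mu$ and using Doob's inequality, we obtain
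$$\frac{I(\mu_tX_t)}{\mu}\le\frac{\mu t}2+\theta_\infty^2t+B_t+o(1),\qquad B_t:=\theta_\infty\Big(\beta_t-\frac{(t-t_1)^+}{\delta}\beta_{t_1}\Big).$$
Here $o(1)$ tends to zero in $\hat P$-probability, uniformly in $t\le\tau\wedge T$.

On $\{\tau\le T\}$ we have $I(\mu_\tau X_\tau)\ge I(N)$, so (3.2) gives
$$B_\tau\ge\varepsilon+\tfrac12\mu(T-\tau)-o(1).$$
The process $B$ is continuous, and its $\hat P$-law does not depend on $N$. On this event, therefore, $T-\tau\to0$ in probability, and
$$\hat P(\tau\le T,\ B_T\le\varepsilon/2)\to0.$$

Now $B_T=\theta_\infty(\beta_T-\beta_{t_1})$ is independent of $\beta_{t_1}$, and $e^{\delta\nu}\le e^{\theta_\infty|\beta_{t_1}|}$. Consequently
$$\liminf_{N\to\infty}\hat E[e^{\delta\nu};\tau>T]\ge e^{\theta_\infty^2t_1/2}\,\hat P(B_T\le\varepsilon/2).$$
Insert this in (3.3). Letting $\delta\downarrow0$ and then $\varepsilon\downarrow0$ gives $\liminf M/\Psi\ge1$. ■

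**Theorem 3.3.** *Assume (H1)–(H2). Then $m=\infty$ if and only if $I(\infty)=\infty$. More precisely:*

*(i) If $I(\infty)<\infty$, then for every $\lambda\ge L^2$,*
$$m\le2y\exp\Big(\lambda T+\frac1{2\lambda}\int_{\lambda y}^\infty\theta(v)^2\frac{dv}v\Big).$$

*(ii) If $I(\infty)=\infty$, then every $c>0$ is feasible and, as $c\to\infty$,*
$$c\sim y\exp\Big(\sqrt{2T\,I(V(c))}-\tfrac32\theta_\infty^2T\Big).\tag{3.5}$$

**Proof.** (i) Here $U'(\infty)>0$ and $x\le U(x)/U'(\infty)$. By Lemma 3.1, $m\le2ye^{\lambda T}U'(y)/U'(\infty)$, which is the stated bound.

(ii) Lemma 3.2 gives $m=\infty$. Put $N=E\xi_c^2/c\ge c$. For $j>1$ we have $\xi_c\le\xi_c\wedge(jN)+\xi_c^2/(jN)$, so
$$c\le M(jN)+c/j.$$
Also $c\ge M(N/2)$. Otherwise, after scaling down, some $\xi\in\mathcal C$ would satisfy $\xi\le N/2$ and $E\xi=c$. This would give $E\xi^2\le cN/2<E\xi_c^2$.

Since $|I(jN)-I(N)|\le L^2|\log j|$ and $I(N)\to\infty$, we have $\Psi(jN)\sim\Psi(N)$ for each $j>0$. Lemma 3.2 and the two inequalities above, with $j\to\infty$, show that $c\sim\Psi(N)$.

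In particular $\log c\sim\sqrt{2TI(N)}=O(\sqrt{\log N})$, so $V(c)=cN-c^2\sim cN$. It follows that
$$I(V(c))-I(N)=(\theta_\infty^2+o(1))\log c=(\theta_\infty^2+o(1))\sqrt{2TI(N)}.$$
Hence $\sqrt{2TI(V(c))}-\sqrt{2TI(N)}\to\theta_\infty^2T$, which gives (3.5). ■

## 4 Existence of a last efficient portfolio

We now decide whether a finite $m$ is attained. The risk-neutral investor will be approximated by investors whose value functions are smooth.

For $\alpha>0$, let
$$H(\alpha)=\max_z\{g(z)-\tfrac12\alpha|z|^2\},$$
and let $z_\alpha$ be the unique maximizer.

**Lemma 4.1.** *Under (H1)–(H2), $H$ has a decreasing $C^1$ inverse $A:(0,\bar g)\to(0,\infty)$. The functions*
$$z(h)=z_{A(h)},\qquad a(h)=\tfrac12|z(h)|^2,\qquad b(h)=h-a(h)A(h)$$
*are locally Lipschitz, $a$ is nondecreasing, and*
$$A'=-1/a,\qquad 0\le b(h)\le h,\qquad \tfrac12\sigma^2\le a\le2\sigma^2.\tag{4.1}$$

**Proof.** The function $H$ is convex, $0<H(\alpha)\le L^2/(2\alpha)$, and $H(0+)=\bar g$. The vector $\alpha z_\alpha$ is a supergradient of $g$ at $z_\alpha$. Thus $|z_\alpha|\le L/\alpha$, and monotonicity of supergradients gives
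$$\alpha_1|z_{\alpha_1}-z_{\alpha_2}|\le|\alpha_1-\alpha_2|\,|z_{\alpha_2}|.$$
So $z_\alpha$ is locally Lipschitz and $H'(\alpha)=-|z_\alpha|^2/2<0$. Together with the convexity of $H$, this proves the assertions on regularity and monotonicity, and the formula for $A'$.

Write $z=z(h)$. Since $g(z)=h+aA$, the supergradient inequality reads
$$g(w)\le h-aA+A\,z\cdot w,\qquad w\in\mathbb R^d.$$
The choice $w=0$ gives $b\ge0$. The choice $w=\zeta(h)$ gives $|z|\le2\sigma(h)$. Finally, $g(z)\ge h$ gives $|z|\ge\sigma(h)$. ■

If $\bar g<\infty$, put
$$\rho(h)=\int_0^h\frac{a(v)}{\bar g-v}dv,\qquad\Gamma=a\circ\rho^{-1}.$$
The function $\Gamma$ is continuous and nondecreasing on $(0,\infty)$. By (4.1), replacing $\sigma^2$ by $a$ in (2.4) does not affect convergence. The substitution $r=\rho(\bar g(1-e^{-s}))$ then gives
$$J<\infty\iff\int_1^\infty\Gamma(r)r^{-2}dr<\infty.\tag{4.2}$$
In that case $\Gamma(r)/r\le\int_r^\infty\Gamma(v)v^{-2}dv\to0$.

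Fix $v_0\in(0,\bar g)$. Choose $\varepsilon_n\downarrow0$ and $\gamma_n\uparrow\bar g$ with $0<\varepsilon_n<v_0<\gamma_n<\bar g$. Choose $\delta_n\downarrow0$ with $\delta_nA(\varepsilon_n)\to0$. Let $h_0^n$ be smooth and nondecreasing, equal to $\varepsilon_n$ near zero and to $\gamma_n$ on $[\delta_n,\infty)$. With $s$ denoting time to maturity, consider
$$h_s=a(h)h_{xx}+b(h)h_x,\qquad h(s,0)=\varepsilon_n,\qquad h(0,x)=h^n_0(x)\tag{4.3}$$
on $[0,T]\times[0,\infty)$. In Example 2.1 this is Black's equation.

Freeze $a$ and $b$ outside $[\varepsilon_n,\gamma_n]$. Then (4.3) is uniformly parabolic, with bounded Lipschitz coefficients and smooth compatible data. Such a problem has a solution $h=h^n$ that is $C^{1,2}$ up to the boundary, with bounded derivatives. This follows from the Hölder and Schauder estimates in [14], by a fixed point argument on bounded intervals and exhaustion. The maximum principle gives $\varepsilon_n\le h^n\le\gamma_n$.

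By (4.3) and $A'=-1/a$, the form $-A(h)dx+(h_x-hA(h))ds$ is closed. Let $\varphi$ be its primitive with $\varphi(0,0)=0$. The form $e^\varphi(dx+h\,ds)$ is then also closed. Its primitive $u=u^n$ with $u(0,0)=0$ is nonnegative and $C^{1,2}$, and
$$u_x>0,\qquad u_{xx}=-A(h)u_x,\qquad u_s=hu_x=\max_z\{g(z)u_x+\tfrac12|z|^2u_{xx}\}.\tag{4.4}$$
Since $A(h)\ge A(\gamma_n)>0$, both $u$ and $u_x$ are bounded for each $n$. Since
$$\int_0^xA(h_0^n(r))\,dr\le\delta_nA(\varepsilon_n)+xA(\gamma_n)\to0,$$
we have $u^n(0,x)\to x$. Also $u^n(0,x)\le x$.

Let $X^n$ start from $y$ and use $Z_t^n=z(h^n(T-t,X^n_t))$ until it hits zero, and $Z^n=0$ afterwards. The feedback is bounded and Lipschitz, so this strategy is admissible. Define
$$D(h,w)=h-g(w)+\tfrac12A(h)|w|^2.$$
By strong concavity,
$$D(h,w)\ge\tfrac12A(h)|w-z(h)|^2,\qquad D(h,z(h))=0.\tag{4.5}$$

**Lemma 4.2.** *Assume (H1)–(H2) and $I(\infty)<\infty$. Then $EX_T^n\to m$. For every solvent strategy, and along any subsequence,*
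$$m-EX_T\ge E\int_0^T\liminf_nD\big(h^n(T-t,X_t),Z_t\big)\,dt.\tag{4.6}$$

**Proof.** Take $\lambda=1+L^2$ in Lemma 3.1. We claim that
$$u^n(s,x)<w(s,x):=e^{2\lambda s}U(x+\varepsilon_n)/U'(\infty).\tag{4.7}$$
This holds at $s=0$ and for large $x$. At a first point of contact we would have $u_s\ge w_s=2\lambda w$. If $x>0$ there, then $u_x=w_x$ and $u_{xx}\le w_{xx}$, so (4.4) and (3.1) give $u_s\le\lambda w$. If $x=0$, then $u_s=\varepsilon_nu_x\le\varepsilon_nw_x\le w$. Both cases are contradictory, which proves (4.7).

It follows that $\sup_su^n(s,0)\to0$. For $x'>x$, concavity and $u_s>0$ give
$$u_x^n(s,x)\ge\frac{u^n(0,x')-w(s,x)}{x'-x}.$$
Letting $n\to\infty$ and then $x'\to\infty$, we obtain $\liminf_nu_x^n(s,x)\ge1$.

For a solvent strategy, Itô's formula reads
$$du^n(T-t,X_t)=-u_x^nD(h^n,Z_t)dt+u_x^nZ_t\cdot dW_t.$$
As $u^n$ and $D$ are nonnegative, localization and Fatou's lemma give
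$$u^n(T,y)\ge Eu^n(0,X_T)+E\int_0^Tu_x^nD(h^n,Z_t)\,dt.\tag{4.8}$$
Hence $\liminf u^n(T,y)\ge m$. For $X^n$, the term $D$ vanishes until ruin and the stochastic integral is a martingale. Thus
$$u^n(T,y)\le EX_T^n+\sup_su^n(s,0)\le m+o(1).$$
So both $u^n(T,y)$ and $EX_T^n$ tend to $m$. Fatou's lemma applied to (4.8) gives (4.6). ■

The integral $J$ enters through the following estimates, which are proved in Appendix B.

**Lemma 4.3.** *Assume (H1)–(H2).*

*(i) If $J<\infty$, there is a constant $K$, independent of $n$, such that*
$$\rho(h^n(s,x))\le K(1+x)^2/s,\qquad 0<s\le T,\ x\ge0.$$

*(ii) If $J=\infty$, then $a(\bar g-)=\infty$. Set $a(0)=0$ and $a(\bar g)=\infty$. There is a nondecreasing function $k:(0,\infty)\to[0,\bar g]$ with*
$$k(\infty)=\bar g,\qquad\int_1^\infty a(k(\eta))\eta^{-3}d\eta=\infty,$$
*such that, along a subsequence, $\liminf_nh^n(s,x)\ge k(x'/\sqrt s)$ for all $0<x'<x$ and $0<s\le T$.*

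**Theorem 4.4.** *Assume (H1)–(H2) and $I(\infty)<\infty$. Then $m$ is feasible if and only if $J<\infty$.*

*If $J=\infty$, then along every sequence of solvent strategies with $EX_T\to m$ we have $X_T\to0$ in probability. In particular, no solvent strategy attains $m$, even with infinite variance.*

**Proof.** (1) *Suppose that $J<\infty$.* Put $Q_t=K(1+X_t^n)^2$ and $r_t=Q_t/(T-t)\ge K/T$. Lemma 4.3(i) gives $|Z_t^n|^2\le2\Gamma(r_t)$. The drift of $Q$ is therefore at most $2\bar gQ_t+2K\Gamma(r_t)$.

By (4.2) we may define $\Xi(r)=r\int_r^\infty\Gamma(v)v^{-2}dv$. Then
$$\Xi(r)-r\Xi'(r)=\Gamma(r),\qquad\Xi'(r)=\int_r^\infty\frac{d\Gamma(v)}v.$$
So $\Xi$ is concave and $\Xi'$ decreases to zero. The process $F_t=Q_t+4K(T-t)\Xi(r_t)$ satisfies, on $[0,T)$,
$$dF_t\le\Big[\big(1+4K\Xi'(r_t)\big)\big(2\bar gQ_t+2K\Gamma(r_t)\big)-4K\Gamma(r_t)\Big]dt+d(\text{local martingale}).$$

Choose $r_*$ with $4K\Xi'(r_*)\le1$. When $r_t\ge r_*$, the bracket is at most $4\bar gQ_t$. When $K/T\le r_t\le r_*$, it is at most a constant times $Q_t$, because $Q_t\ge K$. Hence $e^{-Ct}F_t$ is a nonnegative supermartingale for some $C$ independent of $n$.

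The initial value $F_0$ does not depend on $n$ either. Fatou's lemma as $t\uparrow T$ gives $\sup_nE(X_T^n)^2<\infty$. A weak limit point of $(X_T^n)$ belongs to $\mathcal C$, and it has mean $m$ by Lemma 4.2.

(2) *Suppose that $J=\infty$.* We first show that $\int_0^T|Z_t|^2dt$ is bounded in probability, uniformly over solvent strategies. Let $\tau_N$ be the hitting time of $N>y$. Lemma 3.1 gives
$$P(\tau_N\le T)\le e^{\lambda T}U(y)/U(N),$$
which tends to zero as $N\to\infty$. Before $\tau_N$ we have $2X|g(Z)|\le\frac12|Z|^2+2N^2L^2$. Itô's formula for $X^2$ then gives
$$E\int_0^{\tau_N\wedge T}|Z_t|^2dt\le2N^2+4N^2L^2T.$$
These two estimates prove the assertion.

Fix $x'>0$ and let $G=\{\min_{t\le T}X_t>x'\}$. Choose $s_0\in(0,T]$ with $k(x'/\sqrt{s_0})\ge v_0$. For $v_1\in(v_0,\bar g)$ put
$$v(s)=k(x'/\sqrt s)\wedge v_1,\qquad\Lambda=\int_0^{s_0}a(v(s))\,ds.$$
By Lemma 4.3(ii), the substitution $\eta=x'/\sqrt s$ and monotone convergence, $\Lambda\to\infty$ as $v_1\uparrow\bar g$.

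Suppose that $|w|^2\le a(v)/2$, that is, $|w|\le|z(v)|/2$. Then $\partial_hD(h,w)=1-|w|^2/(2a(h))>0$ for $h\ge v$. By (4.5),
$$D(h,w)\ge D(v,w)\ge\tfrac14A(v)a(v),\qquad h\ge v.$$
Let $c_1>0$ be the minimum of $Aa/4$ on $[v_0,v_1]$. Let $\ell$ be the Lebesgue measure of the random set
$$\{s\in(0,s_0]:|Z_{T-s}|^2\le a(v(s))/2\}.$$
On $G$ we have $\liminf_nh^n(s,X_{T-s})\ge v(s)$. So (4.6) and the continuity of $D$ give
$$m-EX_T\ge c_1E[\ell\,;G].$$
On the other hand, by the definition of $\ell$,
$$\int_0^T|Z_t|^2dt\ge\tfrac12\big(\Lambda-a(v_1)\ell\big).$$

Along a sequence with $EX_T\to m$, it follows that $\ell1_G\to0$ in probability. Hence
$$\limsup P(G)\le\sup_{\text{solvent}}P\Big(\int_0^T|Z_t|^2dt\ge\Lambda/4\Big).$$
Letting $v_1\uparrow\bar g$ shows that $P(G)\to0$.

Finally, apply Lemma 3.1 from the first time at which $X\le x'$. For $\varepsilon>0$ this gives
$$P(X_T\ge\varepsilon)\le P(G)+e^{\lambda T}U(x')/U(\varepsilon).$$
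As $x'$ is arbitrary, $X_T\to0$ in probability. A strategy attaining $m$ would form a constant such sequence, and so would have $X_T=0$. This contradicts $m>0$. ■

**Corollary 4.5.** *Under (H1)–(H2), exactly one of the following holds. Which one does not depend on $y$ or $T$.*

*(a) $I(\infty)=\infty$. The frontier lies over $[y,\infty)$ and satisfies (3.5).*

*(b) $I(\infty)<\infty$ and $J=\infty$. The frontier lies over $[y,m)$ with $m<\infty$. As $c\uparrow m$, we have $V(c)\to\infty$ and $\xi_c\to0$ in probability.*

*(c) $J<\infty$. The frontier is a compact arc over $[y,m]$.*

**Proof.** Combine Theorems 3.3 and 4.4. In (b), a sequence of the $\xi_c$ with $c\uparrow m$ and bounded variances would be uniformly integrable, so its means would tend to zero. In (c), $V$ is convex and, by weak compactness, lower semicontinuous. It is therefore continuous on $[y,m]$. ■

In the following examples $d=1$, and $g$ is increasing and satisfies (H1)–(H2).

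**Example 4.6.** Let $g(z)=z(\log z)^{-p}$ for large $z$, with $p\ge0$. Then $\theta(v)\sim(\log v)^{-p}$. Case (a) holds for $p\le\frac12$, and (3.5) gives
$$\log V(c)\sim\Big(\frac{(1-2p)(\log c)^2}{2T}\Big)^{1/(1-2p)}\quad(p<\tfrac12),$$
$$\log\log V(c)\sim\frac{(\log c)^2}{2T}\quad(p=\tfrac12).$$
Case (b) holds for $p>\frac12$. It also holds if $g(z)=z^\alpha$ for large $z$, with $0<\alpha<1$. Thus the attainable mean can be bounded although the available profit rate is not.

**Example 4.7.** Let $g(z)=1-\exp(-(\log z)^q)$ for large $z$, with $q\ge1$. Then $R'(s)=\exp(2s^{1/q})$ for large $s$, and $R'/R\sim(2/q)s^{1/q-1}$. Case (b) holds for $q\le2$ and case (c) for $q>2$.

**Example 4.8.** The speed of saturation alone does not decide attainment. If $g(z)=1-e^{-z}$ for $z\ge0$, then $R'/R=3/s$ and (c) holds.

Now let $z_j=2^{2^j}$ for $j\ge0$, and let $\tilde g$ be the piecewise linear function with $\tilde g(0)=0$ and corners $\tilde g(z_j)=1-e^{-z_{j+1}}$. It is concave, and $g\le\tilde g<1$ on $[2,\infty)$. For $s\in[z_{j+1}+1,z_{j+1}+2]$, the function $R$ associated with $\tilde g$ satisfies
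$$R'(s)\ge\tfrac14z_{j+1}^2,\qquad R(s)\le z_j^2z_{j+1}+2z_{j+1}^2=3z_{j+1}^2.$$
So $J=\infty$, and (b) holds for $\tilde g$.

## 5 Concluding remarks

Under (H1)–(H2), the Slater condition of [8] holds for every target exactly when $I(\infty)=\infty$. Otherwise it fails for all sufficiently large targets. By Theorem 3.3(i), it then also fails for any fixed target once the initial wealth is small enough. Case (b) shows a limitation of bankruptcy prohibition: near the finite ceiling $m$, the efficient investor remains solvent but loses almost everything with probability close to one.

Formula (3.5) and the second test are proved only for the autonomous equation (2.1). We have not determined their form for drifts that depend on time, wealth or chance. The first test does extend to such drifts, under the bounds stated in Appendix A.

## Appendix A. Random coefficients

Consider $-dX=f(X,Z,t)dt-Z\cdot dW$. Assume that $f$ is progressively measurable, convex in $z$, and Lipschitz in $(x,z)$ with constant $L$, and that $f(0,0,t)=0$. Define $m$ as before. Define $\zeta_t$ and $\theta_t$ from $g_t(z)=-f(0,z,t)$, with $\theta_t(v)=0$ for $v\ge\sup g_t$.

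**Theorem A.1.** *Let $\vartheta:(0,\infty)\to[0,L]$ be deterministic, continuous and nonincreasing.*

*(i) If $\theta_t\le\vartheta$ for all $(t,\omega)$ and $\int_1^\infty\vartheta(v)^2dv/v<\infty$, then $m<\infty$.*

*(ii) If $\theta_t\ge\vartheta$ for all $(t,\omega)$ and $\int_1^\infty\vartheta(v)^2dv/v=\infty$, then $m=\infty$.*

**Proof.** Define $I$ and $U$ from $\vartheta$.

(i) Inequality (2.2) holds for $g_t$ and $\vartheta$. Also $-f\le Lx+g_t(z)$ for $x\ge0$, and $xU'\le U$. As in Lemma 3.1, $e^{-(\lambda+L)t}U(X_t)$ is a supermartingale. Since $U'(\infty)>0$, we get $m<\infty$.

(ii) Fix $\mu>0$ and $N=2^jy$ with $j\ge1$. Start from $y$, and let $Y_t$ be the point of the grid $\{2^iy:i\in\mathbb Z\}$ last visited by $X$. Hold $Z_t=\zeta_t(2\mu Y_t)$ until the time $\tau$ at which $X$ reaches $N$, and zero afterwards.

Before $\tau$ we have $\mu X\le2\mu Y\le4\mu X$. So the rate of return $-f/X$ lies in $[\mu-L,4\mu+L]$, and $p=Z/X$ satisfies $|p|\le4\mu/\vartheta(4\mu X)$. Thus $\log X$ has bounded coefficients. The switching times do not accumulate, and the strategy is admissible.

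With $\hat P$ defined from $p$ as in Lemma 3.2,
$$EX_T\ge ye^{(\mu-L)T}\hat P(\tau>T).$$
As in (3.4), before $\tau$,
$$dI(4\mu X_t)\le\big((4\mu+L)L^2+8\mu^2\big)dt+d\hat M_t,$$
where $\hat M$ is a $\hat P$-martingale with $d\langle\hat M\rangle_t\le16\mu^2L^2dt$. These bounds do not depend on $N$, whereas $I(4\mu N)\to\infty$. Hence $\hat P(\tau\le T)\to0$, and $m\ge ye^{(\mu-L)T}$ for every $\mu$. ■

## Appendix B. Proof of Lemma 4.3

**Proof of (i).** Choose $K>\frac12+\bar gT$ so large that $K/T>\rho(v_0)$ and $\Gamma(r)\le r$ for $r\ge K/T$. Put
$$q=K(1+x)^2/s,\qquad S=-\log(1-h^n/\bar g).$$
Then
$$S_s=a(S_{xx}-S_x^2)+bS_x.$$
As a function of $S$, $\rho$ is convex with derivative $a$.

We have $\rho(h^n)<q$ for small $s$, for large $x$, and at $x=0$. Suppose that there is a first point of contact, and let $q_0,S_0,a_0$ be the values there. Then $a_0=\Gamma(q_0)\le q_0$. By convexity, the function $q-q_0-a_0(S-S_0)$ is nonnegative up to the time of contact, and it vanishes at the point of contact. At that point, therefore,
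$$q_s\le a_0S_s,\qquad q_x=a_0S_x,\qquad q_{xx}\ge a_0S_{xx}.$$
Hence
$$q_s\le q\,q_{xx}-q_x^2+\bar gq_x.$$
But $q_s=-q/s$, $q_{xx}=2K/s$, $q_x^2=4Kq/s$ and $q_x\le2q$. So $2K\le1+2\bar gs$, contrary to the choice of $K$.

**Proof of (ii).** If $a$ were bounded, then $\sigma$ would be bounded and $\bar g$ finite, and (4.2) would give $J<\infty$. Thus $a(\bar g-)=\infty$.

*Step 1: self-similar lower bounds.* Put $a_n(v)=a((v\vee v_0)\wedge\gamma_n)$, and consider
$$a_n(k)k''+\tfrac12\eta k'=0,\qquad k(0)=0,\qquad k'(0)>0.$$
Its solutions are increasing and concave, with
$$k'(\eta)=k'(0)\exp\Big(-\int_0^\eta\frac{r\,dr}{2a_n(k(r))}\Big).\tag{B.1}$$
The limit $k(\infty)$ depends continuously on $k'(0)$ and lies between two positive multiples of it. So there is a solution $k_n$ with $k_n(\infty)=\gamma_n$.

For $s_1>0$ and $x\ge\delta_n$, let
$$\psi=k_n\big((x-\delta_n)/\sqrt{s+s_1}\big),\qquad\Delta=\psi-h^n.$$
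Then $\psi_s=a_n(\psi)\psi_{xx}$, and
$$\Delta_s-a(h^n)\Delta_{xx}-b(h^n)\Delta_x=\big(a_n(\psi)-a(h^n)\big)\psi_{xx}-b(h^n)\psi_x.$$
The right side is nonpositive where $\Delta>0$. The function $\Delta$ is bounded, and it is nonpositive at $s=0$ and at $x=\delta_n$. The maximum principle gives $\Delta\le0$. Letting $s_1\downarrow0$, we obtain
$$h^n(s,x)\ge k_n\big((x-\delta_n)/\sqrt s\big),\qquad x\ge\delta_n.$$

By Helly's theorem, a subsequence of $(k_n)$ converges pointwise to a nondecreasing function $k$ with values in $[0,\bar g]$. This function satisfies the required lower bound for $\liminf h^n$.

*Step 2: $k(\infty)=\bar g$.* Otherwise choose $k(\infty)<v_1<v_2<\bar g$ with $v_2>v_0$. Choose $\eta_1$ so large that $2v_1a(v_2)/\eta_1^2<v_2-v_1$. For large $n$ we have $k_n(\eta_1)<v_1$, and so $k_n'(\eta_1)\le v_1/\eta_1$ by concavity. For $\eta\ge\eta_1$, as long as $k_n(\eta)\le v_2$, (B.1) gives
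$$k_n'(\eta)\le\frac{v_1}{\eta_1}\exp\Big(-\frac{\eta_1(\eta-\eta_1)}{2a(v_2)}\Big).$$
The integral of the right side over $[\eta_1,\infty)$ is less than $v_2-v_1$. So $k_n$ never reaches $v_2$, which contradicts $\gamma_n\to\bar g$.

*Step 3: divergence of the integral.* Suppose that
$$\int_1^\infty a(k(\eta))\eta^{-3}d\eta<\infty.\tag{B.2}$$
By monotonicity, $a(k(\eta))=o(\eta^2)$. In particular $k<\bar g$ everywhere.

Consider a half-line on which $k>v_0$. On its compact subintervals the $k_n$ eventually take values in a compact subset of $(v_0,\bar g)$, and $k_n'$ and $k_n''$ are uniformly bounded. Passing to the limit, we find that $k$ solves
$$a(k)k''+\tfrac12\eta k'=0$$
there. Moreover $k'>0$, since $k'$ solves a linear homogeneous equation and $k<k(\infty)$.

For large $\eta$ we have $-\eta k''/k'=\eta^2/(2a(k))\ge2$, so $\eta^2k'$ is nonincreasing. Therefore
$$\bar g-k(\eta)=\int_\eta^\infty k'(r)\,dr\le\eta k'(\eta).$$
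Thus $\bar g<\infty$, and $w=(\bar g-k)/k'$ satisfies $0<w\le\eta$. Differentiation gives
$$1+w'=\frac{\eta w}{2a(k)}>0,\qquad(\rho\circ k)'=\frac{a(k)}w=\frac{\eta}{2(1+w')}.$$
By the Cauchy–Schwarz inequality, for large $\eta$,
$$\rho(k(\eta))\ge\frac\eta4\int_{\eta/2}^\eta\frac{dr}{1+w'(r)}\ge\frac\eta4\cdot\frac{(\eta/2)^2}{\eta/2+w(\eta)}\ge\frac{\eta^2}{24}.$$
Hence $\Gamma(\eta^2/24)\le a(k(\eta))$. Now (B.2) and (4.2) give $J<\infty$, a contradiction. ■

## References

[1] T. R. Bielecki, H. Jin, S. R. Pliska and X. Y. Zhou, Continuous-time mean-variance portfolio selection with bankruptcy prohibition, *Math. Finance* 15 (2005), 213–244.

[2] D. Cuoco and J. Cvitanić, Optimal consumption choices for a "large" investor, *J. Econom. Dynam. Control* 22 (1998), 401–436.

[3] F. Delbaen and H. Shirakawa, No arbitrage condition for positive diffusion price processes, *Asia-Pacific Financial Markets* 9 (2002), 159–168.

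[4] N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, *Math. Finance* 7 (1997), 1–71.

[5] S. Fan, Y. Hu and S. Tang, Scalar BSDEs of iterated-logarithmically sublinear generators with integrable terminal values, arXiv:2307.11300.

[6] C. Guan, X. Shi and Z. Q. Xu, Continuous-time Markowitz's mean-variance model under different borrowing and saving rates, arXiv:2201.00914.

[7] P. Guasoni and E. Mayerhofer, The limits of leverage, *Math. Finance* 29 (2019), 249–284.

[8] S. Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, arXiv:0806.4834.

[9] S. Ji, H. Jin and X. Shi, Mean-variance portfolio selection with nonlinear wealth dynamics and random coefficients, arXiv:1705.06141.

[10] S. Ji and S. Peng, Terminal perturbation method for the backward approach to continuous time mean-variance portfolio selection, *Stochastic Process. Appl.* 118 (2008), 952–967.

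[11] S. Ji and X. Shi, Explicit solutions for continuous time mean-variance portfolio selection with nonlinear wealth equations, arXiv:1606.05488.

[12] S. Källblad and T. Zariphopoulou, On the Black's equation for the risk tolerance function, arXiv:1705.07472.

[13] X. Li and Z. Q. Xu, Continuous-time mean-variance portfolio selection with constraints on wealth and portfolio, arXiv:1507.06850.

[14] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[15] J. Xia, Risk aversion and portfolio selection in a continuous-time model, arXiv:0805.0618.

[16] T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, *J. Math. Kyoto Univ.* 11 (1971), 155–167.
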